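# Concave-Convex Decompositions of Polynomials Are Dimension-Free Exactly in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Schwing and Urtasun showed that a polynomial of even degree on $\mathbb R^n$ is the sum of a convex and a concave polynomial of no larger degree. We determine for which norms the two parts can be bounded independently of the dimension. In every fixed degree at least three, the worst-case size of the best decomposition lies between two positive powers of the Banach–Mazur distance to a Hilbert space, with constants that depend only on the degrees. Consequently, the decomposition theorem holds in a real Banach space if and only if the space is isomorphic to a Hilbert space. On every other Banach space, some continuous cubic form is not a difference of continuous convex polynomials of any degree. The threshold three cannot be lowered. We also exhibit a pairwise energy in $2n$ variables whose best polynomial decomposition, in any fixed degree at least four, has size $\Theta(n^{1/4})$, although it has a non-polynomial decomposition of bounded size.

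## 1 Introduction

The concave-convex procedure (CCCP) [19] minimizes an energy $f=g-h$, with $g$ and $h$ convex, by repeatedly replacing $h$ with a tangent plane. To apply it to Markov random fields with polynomial potentials, Wang, Schwing and Urtasun [18, Theorem 1] showed that every polynomial of even degree $d$ on $\mathbb R^n$ has such a decomposition with polynomial parts of degree at most $d$. Their theorem does not bound the parts. Yet the size of $h$ governs the accuracy of the CCCP surrogate, and the models of interest have tens of thousands of variables.

Later work strengthened the algebraic form of the parts. Ahmadi and Hall [1] proved that they can be taken dsos-convex, and hence found by linear programming. Niu, Le Thi and Pham [15] constructed parts that are convex sums of squares. Neither result says when the parts stay bounded as the dimension grows. The closest work on that question is by Kalton, Konyagin and Veselý [10] and concerns degree two. They proved that a continuous quadratic form on a Banach space is a difference of nonnegative ones exactly when its operator factors through a Hilbert space. This holds for all quadratic forms on many spaces, including $L_p$ for $2\le p\le\infty$. Spaces whose norm is itself given by a polynomial are studied in [16, 9]. A different characterization of Hilbert spaces, through smooth convex functions with smooth conjugates, appears in [5].

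In this paper we settle the question in every degree $k\ge3$ and for every norm. Let $K_{k,D}(X)$ be the worst-case size of the best decomposition of a normalized form of degree $k$ on $X$, when the parts may have an even degree $D\ge k$. Let $\Delta(X)$ be the Banach–Mazur distance from $X$ to a Hilbert space. We prove (Theorem 1) that
$$c\,\Delta(X)^{c}\le K_{k,D}(X)\le k\,\Delta(X)^k,\qquad c=c(D)>0,$$
in finite and infinite dimension alike. We deduce (Theorem 2) that the theorem of [18] extends precisely to the spaces isomorphic to Hilbert spaces, even if the degree of the parts is unrestricted.

The upper bound contains the theorem of [18] and rests on a standard convexification. The main contribution is the lower bound, which recovers a Euclidean norm from decompositions of cubic forms. To our knowledge, both this bound and the characterization are new. Examples show that the upper exponent cannot be reduced below $k-2$, and that insisting on polynomial parts can by itself cost a power of the dimension.

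## 2 Polynomial Decompositions in Normed Spaces

We first define the cost of a decomposition and relate it to CCCP. We then bound it in Hilbert spaces, and prove the converse through a sequence of lemmas.

### 2.1 Polynomial Energies and Their Cost

Let $X$ be a nonzero real Banach space with closed unit ball $B$ and dual $X^*$. For instance, $X$ may be $\mathbb R^n$ with the norm whose unit ball is a given symmetric convex body of configurations. A *form* of degree $k$ is a function $f(x)=\check f(x,\dots,x)$, where $\check f$ is bounded, symmetric and $k$-linear. A *polynomial* is a finite sum of forms, so all our polynomials are continuous. We put $\|f\|=\sup_B|f|$. Convexity always means convexity on all of $X$.

The distance $\Delta(X)\in[1,\infty]$ is the infimum of the numbers $\delta$ for which some inner-product norm satisfies $|x|\le\|x\|\le\delta|x|$ on $X$.

**Definition 1.** *A polynomial $P$* controls *$f$ if $P+f$ and $P-f$ are convex. For even $D$, put*
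$$\kappa_D(f)=\inf\{\|P\|: P\ge0,\ \deg P\le D,\ P\text{ controls }f\},$$
$$K_{k,D}(X)=\sup\{\kappa_D(f): f\text{ is a form of degree }k,\ \|f\|\le1\},$$
*with $\inf\emptyset=\infty$. We call $\kappa_D(f)$ the* cost *of $f$.*

Controls correspond to decompositions $f=g-h$ through $P=g+h$. In terms of second derivatives, $P$ controls $f$ when $|f''(x)[z,z]|\le P''(x)[z,z]$ for all $x,z$. Any control becomes nonnegative after its tangent plane at $0$ is subtracted.

Let $\mathcal C_D$ be the set of even convex polynomials $P$ with $\deg P\le D$, $P(0)=0$ and $\|P\|\le1$. Its elements are nonnegative. Suppose that $f$ is a form of degree at least two. A nonnegative control $P$ of $f$ can be replaced by $\frac12(P(x)+P(-x))-P(0)$ without increasing its norm. Hence $\kappa_D(f)$ is the infimum of the $\lambda>0$ such that $\lambda P$ controls $f$ for some $P\in\mathcal C_D$. For such a control, the convex functions $\lambda P\pm f$ have value and derivative zero at the origin, so
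$$|f|\le\lambda P\quad\text{on }X.\tag{1}$$
In particular $K_{k,D}(X)\ge1$.

We write $a\lesssim b$ for $a\le Cb$. Throughout, $C$ denotes a constant that depends only on $D$ and may change from line to line. Interpolation on lines and the polarization formula give the following standard fact. If $Q=\sum_{j\le D}Q_j$ is a polynomial with homogeneous parts $Q_j$, and $U$ is a symmetric convex set, then
$$|\check Q_j(x_1,\dots,x_j)|\lesssim\sup_U|Q|\qquad(x_1,\dots,x_j\in U).\tag{2}$$

### 2.2 The Cost in CCCP

At an iterate $x_0$, the CCCP surrogate exceeds $f=g-h$ by
$$h(x)-h(x_0)-h'(x_0)(x-x_0).$$
Let $f$ be a form of degree between $2$ and $D$, and let $g,h$ have degree at most $D$. At $x_0=0$, twice this error plus $f$ is a nonnegative control of $f$. The supremum of the error over $B$ is therefore at least $\frac12(\kappa_D(f)-\|f\|)$. Conversely, by (2), a nearly optimal decomposition has error $\lesssim\kappa_D(f)$ for all $x,x_0\in B$. The cost thus measures how accurate the surrogate can be made on $B$.

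### 2.3 Existence of a Dimension-Free Decomposition in Hilbert Spaces

Convexifying by a power of the Euclidean norm is a familiar device [4, 14]. We record the version we need, together with its best constant.

**Proposition 1.** *Let $H$ be a Hilbert space and $f$ a form of degree $k\ge2$ on $H$ with $\|f\|\le1$.*

1. *If $k$ is even, then $(k-1)|x|^k$ controls $f$. Moreover, $K_{k,k}(H)=k-1$ when $\dim H\ge2$.*
2. *If $k$ is odd, then $\frac k2|x|^{k-1}+\frac{k(k-1)}{2(k+1)}|x|^{k+1}$ controls $f$.*

*Consequently $K_{k,D}(X)\le k\,\Delta(X)^k$ for every $X$ and every even $D\ge k$.*

*Proof.* By Banach's theorem [3], a symmetric multilinear form on a Hilbert space has the same norm as its diagonal. Hence
$$|f''(x)[z,z]|\le k(k-1)|x|^{k-2}|z|^2.$$
For even $j\geq 2$, the second derivative of $|x|^j$ in direction $z$ is at least $j|x|^{j-2}|z|^2$. This gives the first control. It also gives the second, since $2|x|^{k-2}\le|x|^{k-3}+|x|^{k-1}$.

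For sharpness, take $f=\operatorname{Re}(x_1+ix_2)^k$ in two orthonormal coordinates. Restrict a nonnegative control of degree at most $k$ to their plane, and average it over rotations by multiples of $\pi/k$. These rotations send $f$ to $\pm f$, so the average still controls $f$. An invariant polynomial of degree less than $2k$ is radial, so the average is a function $\varphi(\rho)$ of the radius. Comparing second derivatives at $(\rho,0)$ in direction $(0,1)$ gives $\varphi'(\rho)/\rho\ge k(k-1)\rho^{k-2}$. Thus $\varphi(1)\ge k-1$.

Finally, suppose that $|x|\le\|x\|\le\delta|x|$ on $X$. A form of norm one is bounded by $\delta^k$ on the Hilbert ball. That ball contains $B$, and both controls above are at most $k$ on it. $\square$

Homogenizing on $H\oplus\mathbb R$ and applying part 1, we obtain, for even $d\geq 2$ and $\deg f\le d$,
$$|f(x)|\le M(1+|x|^2)^{d/2}\text{ on }H\quad\Longrightarrow\quad(d-1)M(1+|x|^2)^{d/2}\text{ controls }f.\tag{3}$$
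Every such $f$ satisfies the hypothesis for some $M$. So (3) is a quantitative form of [18, Theorem 1], valid in every Hilbert space.

### 2.4 Constructing a Euclidean Norm from Decompositions

Fix an even $D\ge4$. We begin with two restrictions that a polynomial control places on a cubic form. Every $P\in\mathcal C_D$ has the form $P_2+P_4+\dots+P_D$, and $P_2\ge0$ by convexity at the origin.

**Lemma 1.** *Suppose that $P\in\mathcal C_D$ and that $\lambda P$ controls a cubic form $f$. Then for $x\in B$ and $z\in X$,*
$$|\check f(x,x,z)|\lesssim\lambda(1+P(z)),\tag{4}$$
$$|\check f(x,z,z)|\lesssim\lambda\|z\|\,P_2(z)^{1/2}.\tag{5}$$

*Proof.* The symmetric convex set $U=\{P\le1\}$ contains $B$ and the point $z/(1+P(z))$. By (1), $|f|\le\lambda$ on $U$. Now (4) follows from (2).

Since $P$ has no cubic part, (2) gives, for $0<s\le1$,
$$6s|\check f(x,z,z)|\le\lambda P''(sx)[z,z]\lesssim\lambda\big(P_2(z)+s^2\|z\|^2\big).$$
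Also $P_2(z)\le C_0\|z\|^2$ with $C_0=C_0(D)$. To get (5), take $s^2=P_2(z)/(C_0\|z\|^2)$, or let $s\to0$ if $P_2(z)=0$. $\square$

From here through Proposition 2 we assume that
$$K:=K_{3,D}(X)<\infty.$$
Every cubic form of norm at most one is then controlled by $2KP$ for some $P\in\mathcal C_D$. We shall bound the type 2 and cotype 2 constants of $X$ by powers of $K$. Inequality (4) gives type 2 and a weak form of cotype. Inequality (5) improves the cotype exponent until it is close to 2, and a second use of (4) closes the gap.

**Notation and tools.** The symbols $\varepsilon_i$ and $\gamma_i$ denote independent random signs and standard Gaussians. We put $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. We use three classical results.

- *Kahane's inequality* [7]. For $1\le p<\infty$, the quantity $(\mathbb E\|\sum_i\varepsilon_iz_i\|^p)^{1/p}$ is comparable to $\mathbb E\|\sum_i\varepsilon_iz_i\|$, with constants depending only on $p$.
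- *The Dvoretzky–Rogers lemma* [7, Lemma 1.3]. A normed space of dimension $2m$ contains vectors $u_1,\dots,u_m$ with $\|u_i\|\ge\frac12$ and $\|\sum_ic_iu_i\|\le(\sum_ic_i^2)^{1/2}$ for all real $c_i$.
- *Kwapień's theorem* [11, 17]. If $b^{-2}\sum_i\|z_i\|^2\le\mathbb E\|\sum_i\gamma_iz_i\|^2\le a^2\sum_i\|z_i\|^2$ for all finite families in $X$, then $\Delta(X)\le ab$.

Call an integer $r\geq 1$ *admissible* if $\dim X\ge r+2(r+1)^D+2$. In Lemmas 2–7, $r$ is admissible, and no constant depends on it.

Let $E\subset X$ be a subspace with $\dim E\le r$, and let $m\le(r+1)^D+1$. The annihilator of $E$ in $X^*$ has dimension at least $2m$. The Dvoretzky–Rogers lemma therefore provides $u_1,\dots,u_m\in X^*$ and $x_1,\dots,x_m\in B$ with
$$u_i|_E=0,\qquad u_i(x_i)\ge\tfrac13,\qquad\sum_iu_i(x)^2\le\|x\|^2\quad(x\in X).\tag{6}$$
We also need a choice of signs. Given weights $p_i\ge0$ and a real square matrix $(b_{ij})$, there are signs $s_j$ with
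$$\sum_ip_i\Big|\sum_js_jb_{ij}\Big|\ge\sum_ip_i|b_{ii}|,\tag{7}$$
because $\mathbb E|\sum_j\varepsilon_jb_{ij}|\ge|b_{ii}|$ for each $i$.

The next lemma transfers estimates from convex polynomials to the norm of $X$.

**Lemma 2.** *Let $\xi$ be a random vector taking finitely many values in a subspace $E$ of dimension at most $r$. Then*
$$\mathbb E\|\xi\|\lesssim K\Big(1+\sup_{P\in\mathcal C_D}\mathbb EP(\xi)\Big).$$

*Proof.* The nonconstant monomials of degree at most $D$ on $E$, together with the norm, are at most $(r+1)^D$ functions. By Carathéodory's theorem, there is a distribution on $m\le(r+1)^D+1$ points of $E$ under which all these functions have the same means as under $\xi$. So we may assume that $\xi=z_i$ with probability $p_i$, for $i\le m$.

Choose $a_i\in X^*$ of norm one with $a_i(z_i)=\|z_i\|$, and choose $u_i,x_i$ as in (6). For any signs $s_j$, the cubic form
$$f(x)=\sum_js_j\,u_j(x)^2a_j(x)$$
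has norm at most one. Since the $u_j$ vanish on $E$,
$$3\check f(x_i,x_i,z_i)=f'(x_i)z_i=\sum_js_ju_j(x_i)^2a_j(z_i).$$
Choose the signs by (7), and let $2KP$ control $f$ with $P\in\mathcal C_D$. By (4),
$$\frac19\sum_ip_i\|z_i\|\le3\sum_ip_i|\check f(x_i,x_i,z_i)|\lesssim K\sum_ip_i(1+P(z_i)).\qquad\square$$

For $P\in\mathcal C_D$, even $j$ with $2\le j\le D$, and a finitely valued random vector $F$, define
$$\mu_j(F)=\mathbb E\,\check P_j(F_1,F_1,\dots,F_{j/2},F_{j/2}),$$
where the $F_i$ are independent copies of $F$. By multilinearity, $\mu_j(F)$ depends on $F$ only through $\mathbb E[F\otimes F]$. By (2),
$$|\mu_j(F)|\lesssim\|F\|_{L^2}^j.\tag{8}$$

We can now prove a type 2 inequality and a duality statement. Deriving the latter by covariance comparison follows the classical proof that type 2 implies $K$-convexity; see [12, 17].

**Lemma 3.** *Let $l\le r$.*

1. *For $z_1,\dots,z_l\in X$ we have $\|\sum_t\varepsilon_tz_t\|_{L^2}\lesssim K(\sum_t\|z_t\|^2)^{1/2}$.*
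2. *For $a_1,\dots,a_l\in X^*$ there are $z_1,\dots,z_l\in X$ with*
$$\Big\|\sum_t\varepsilon_ta_t\Big\|_{L^2}\le2\sum_ta_t(z_t),\qquad\Big\|\sum_t\varepsilon_tz_t\Big\|_{L^2}\lesssim K.$$

*Proof.* Suppose that $F$ is finitely valued, that $\|F\|_{L^2}\le1$, and that
$$\sum_ta(z_t)^2\le\mathbb E\,a(F)^2\qquad(a\in X^*).\tag{9}$$
We claim that $\|\sum_t\varepsilon_tz_t\|_{L^2}\lesssim K$.

Work in the finite-dimensional span of all the vectors involved. Let $\Gamma$ be a centered Gaussian vector with covariance $\mathbb E[F\otimes F]$. For $P\in\mathcal C_D$, Wick's formula and (8) give
$$\mathbb EP(\Gamma)=\sum_j(j-1)!!\,\mu_j(F)\lesssim1.$$
By (9), $\Gamma$ has the law of $\sum_t\gamma_tz_t$ plus an independent centered Gaussian vector. Conditioning on the signs of the $\gamma_t$ and applying Jensen's inequality, we get
$$\mathbb EP\Big(\sqrt{2/\pi}\sum_t\varepsilon_tz_t\Big)\le\mathbb EP(\Gamma)\lesssim1.$$
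Lemma 2 and Kahane's inequality prove the claim.

For part 1, normalize $\sum_t\|z_t\|^2=1$ and let $F=z_t/\|z_t\|$ with probability $\|z_t\|^2$. Then (9) is an equality.

For part 2, choose an $X$-valued function $F$ of the signs such that $\|F\|_{L^2}\le1$ and $\mathbb E\sum_t\varepsilon_ta_t(F)\ge\frac12\|\sum_t\varepsilon_ta_t\|_{L^2}$. Put $z_t=\mathbb E[\varepsilon_tF]$. Then (9) is Bessel's inequality. $\square$

We approach cotype through the dual quantity
$$\tau(l)=\sup\Big\{\Big\|\sum_{t=1}^l\varepsilon_ta_t\Big\|_{L^2}:a_t\in X^*,\ \|a_t\|\le1\Big\}.$$
Pairing vectors with their norming functionals gives
$$\sum_{t=1}^l\|z_t\|\le\tau(l)\Big\|\sum_{t=1}^l\varepsilon_tz_t\Big\|_{L^2}.\tag{10}$$
In a Hilbert space $\tau(l)=l^{1/2}$, while the trivial bound is $l$. The first improvement on the trivial bound uses the mechanism behind the uniform convexity of polynomial norms [16, 9].

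**Lemma 4.** *For $l\le r$ we have $\tau(l)\lesssim K^2l^{1-1/D}$.*

*Proof.* Let $S_t=\sum_{i\le t}\varepsilon_iz_i$ with $\|S_l\|_{L^2}=1$. By Lemma 3(2), it suffices to show that $\sum_t\|z_t\|\lesssim Kl^{1-1/D}$.

Fix $P\in\mathcal C_D$. By Jensen's inequality, (2) and Kahane's inequality, $\mathbb EP(S_t)\le\mathbb EP(S_l)\lesssim1$. The function
$$\varphi_t(s)=\mathbb EP(S_{t-1}+s\varepsilon_tz_t)-\mathbb EP(S_{t-1})$$
is an even convex polynomial of degree at most $D$ that vanishes at $0$. It lies between $0$ and $\varphi_t(1)$ on $[-1,1]$. Hence $\varphi_t(s)\lesssim s^D\varphi_t(1)$ for $s\ge1$.

By telescoping, $\sum_t\varphi_t(1)=\mathbb EP(S_l)\lesssim1$. By Jensen's inequality, $P(sz_t)\le\varphi_t(s)+\mathbb EP(S_{t-1})$. Taking $s=l^{1/D}$, we obtain
$$\frac1l\sum_tP(l^{1/D}z_t)\lesssim1.$$
Now apply Lemma 2 to $\xi=l^{1/D}z_t$ with $t$ uniformly distributed. $\square$

The next lemma uses a second family of cubic forms.

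**Lemma 5.** *Let $l\le r$, let $a_1,\dots,a_l\in X^*$, and put $w=\sup_{x\in B}(\sum_ta_t(x)^4)^{1/4}$. Then*
$$\Big\|\sum_t\varepsilon_ta_t\Big\|_{L^2}^2\lesssim K^3w^2\,l^{1/2}\,\tau(l).$$

*Proof.* We may assume $w>0$. Take $z_t$ from Lemma 3(2), and take $u_t,x_t$ from (6) with $E=\operatorname{span}\{z_t\}$. By Cauchy–Schwarz, the cubic form
$$f(x)=w^{-2}\sum_js_j\,u_j(x)a_j(x)^2$$
has norm at most one for all signs $s_j$. Since the $u_j$ vanish on $E$,
$$3\check f(x_t,z_t,z_t)=f'(z_t)x_t=w^{-2}\sum_js_ju_j(x_t)a_j(z_t)^2.$$
In the sums over $t$ below, omit the indices with $z_t=0$. Choose the signs by (7) with weights $1/\|z_t\|$, and let $2KP$ control $f$ with $P\in\mathcal C_D$. By (5) and Cauchy–Schwarz,
$$\sum_t\frac{a_t(z_t)^2}{\|z_t\|}\lesssim Kw^2\sum_tP_2(z_t)^{1/2}\le Kw^2l^{1/2}\Big(\mathbb EP_2\Big(\sum_t\varepsilon_tz_t\Big)\Big)^{1/2}\lesssim K^2w^2l^{1/2}.$$
By (10), $\sum_t\|z_t\|\lesssim K\tau(l)$. The product of these two estimates bounds $(\sum_ta_t(z_t))^2$, by Cauchy–Schwarz again. The choice of the $z_t$ finishes the proof. $\square$

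For an arbitrary family, $w$ may be too large for Lemma 5 to help. We therefore apply the lemma to random block sums. Combining blocks with concentration is an idea from the local theory of Banach spaces [12, 2].

**Lemma 6.** *Put $\eta=1/(2D)$. For $m\le r$ we have $\tau(m)\le CK^Cm^{1/2+\eta}$.*

*Proof.* Suppose that $A\ge1$, that $\frac12+\eta\le\theta\le1-2\eta$, and that $\tau(m)\le Am^\theta$ for all $m\le r$. We show that
$$\tau(m)\lesssim(KA)^{3/2}m^{\theta-\eta^2/2}\qquad(m\le r).\tag{11}$$
This suffices. Lemma 4 supplies the hypothesis with $\theta=1-2\eta$ and $A=CK^2$. At most $\eta^{-2}$ applications of (11) then bring the exponent to $\frac12+\eta$ or below.

Put $\beta=\frac\theta2+\frac14+\frac\eta2$, so that $\beta\le\theta$ and $\beta\le\frac34-\frac\eta2$. Let $v_1,\dots,v_m$ lie in the unit ball of $X^*$. Partition the indices into $l=\lceil m^\eta\rceil$ blocks $I_t$, each of size at most $b=2m/l$. Define the random functionals
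$$a_t=\sum_{i\in I_t}\varepsilon_iv_i.$$
By duality, their quantity $w$ equals the supremum of $\|\sum_tc_ta_t\|$ over $c$ in the unit ball of $\ell_{4/3}^l$.

*Mean.* Fix such a $c$. The sum $\sum_tc_ta_t$ has the same law as
$$\sum_t|c_t|a_t=\int_0^1\sum_{t:\,|c_t|>s}a_t\,ds.$$
At most $\min(l,s^{-4/3})$ blocks occur in the integrand. The hypothesis on $\tau$ gives
$$\mathbb E\Big\|\sum_tc_ta_t\Big\|\le Ab^\theta\int_0^1\min(l,s^{-4/3})^\theta ds\le Ab^\theta l^{\theta-\beta}\int_0^1s^{-4\beta/3}ds\lesssim Am^\theta l^{-\beta}.$$

*Deviation.* Changing one sign in $I_t$ changes $\|\sum_tc_ta_t\|$ by at most $2|c_t|$. The squares of these bounds sum to at most $4b$. By the bounded differences inequality [13], the norm exceeds its mean by $y>0$ with probability at most $e^{-y^2/(2b)}$.

The unit ball of $\ell_{4/3}^l$ has a $\frac12$-net of at most $5^l$ points, and $w$ is at most twice the maximum over this net. A union bound and integration of the tail give
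$$\mathbb Ew^2\lesssim A^2m^{2\theta}l^{-2\beta}+bl\lesssim A^2m^{2\theta}l^{-2\beta}.$$
The last step uses $bl=2m$ and $m^{2\theta}l^{-2\beta}\ge m^{1+2\eta}l^{-2}\ge m/4$.

*Conclusion.* Multiplying each $a_t$ by a fresh random sign does not change the law of their sum. Apply Lemma 5 to each realization of $(a_t)$ and average:
$$\Big\|\sum_i\varepsilon_iv_i\Big\|_{L^2}^2\lesssim K^3\,\mathbb Ew^2\;l^{1/2}\tau(l)\lesssim K^3A^3m^{2\theta}l^{\theta+1/2-2\beta}=K^3A^3m^{2\theta}l^{-\eta}.$$
Since $l\ge m^\eta$, this proves (11). $\square$

The remaining loss $m^\eta$ can be removed. By Lemma 2, a large cotype 2 constant forces a loss with the larger exponent $2\eta$. This is a quantitative relative of Deville's theorem that very smooth spaces not containing $c_0$ have an even integer as their exact cotype [6].

**Lemma 7.** *For $z_1,\dots,z_r\in X$ we have $(\sum_i\|z_i\|^2)^{1/2}\le CK^C\|\sum_i\varepsilon_iz_i\|_{L^2}$.*

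*Proof.* Normalize $\sum_i\|z_i\|^2=1$. Put $F=\sum_i\varepsilon_iz_i$ and $M=1/\|F\|_{L^2}$. Since $\|F\|_{L^2}\ge\max_i\|z_i\|$, we have $M\le\sqrt r$. We may assume $M\ge1$, and we set $l=\lfloor M\rfloor\le r$.

Let $\xi$ be the symmetric random unit vector obtained by choosing $i$ with probability $\|z_i\|^2$ and multiplying $z_i/\|z_i\|$ by a random sign. Then $\mathbb E[\xi\otimes\xi]=\mathbb E[F\otimes F]$. So for every $P\in\mathcal C_D$, (8) gives
$$|\mu_j(\xi)|=|\mu_j(F)|\lesssim M^{-j}\le1/l.$$

Let $S=l^{-1/2}\sum_{t\le l}\xi_t$, where the $\xi_t$ are independent copies of $\xi$. Expand
$$\mathbb EP_j(S)=l^{-j/2}\sum_{t_1,\dots,t_j}\mathbb E\,\check P_j(\xi_{t_1},\dots,\xi_{t_j}).$$
A term vanishes if some index occurs an odd number of times. There are $\lesssim l^{j/2}$ terms in which each index present occurs exactly twice, and each equals $\mu_j(\xi)$. There are $\lesssim l^{j/2-1}$ remaining terms, and each has absolute value $\lesssim1$ by (2). Hence $|\mathbb EP_j(S)|\lesssim1/l$ for all $j$, and so $\mathbb EP(l^{1/D}S)\lesssim1$. Lemma 2 yields
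$$\mathbb E\|S\|\lesssim Kl^{-2\eta}.$$

In the other direction, apply (10) and Kahane's inequality to each realization of the unit vectors $\xi_t$. Averaging and using their symmetry, we get $l\lesssim\tau(l)\,l^{1/2}\,\mathbb E\|S\|$. With Lemma 6, the two estimates give $l^\eta\le CK^C$. Therefore $M\le2l\le CK^C$. $\square$

It remains to pass from $r$ vectors to arbitrarily many.

**Proposition 2.** *We have $\Delta(X)\le CK^C$.*

*Proof.* For any integer $m\geq 1$, let $\mathsf T(m)$ and $\mathsf C(m)$ be the best constants such that
$$\mathsf C(m)^{-2}\sum_{i\le m}\|z_i\|^2\le\mathbb E\Big\|\sum_{i\le m}\varepsilon_iz_i\Big\|^2\le\mathsf T(m)^2\sum_{i\le m}\|z_i\|^2$$
for all $z_i\in X$. Conditioning on the $|\gamma_i|$ shows that the same inequalities hold with Gaussians in place of signs. Lemmas 3(1) and 7 bound $\mathsf T(r)$ and $\mathsf C(r)$ by $CK^C$ for admissible $r$. If $X$ is infinite-dimensional, every $r$ is admissible, and Kwapień's theorem finishes the proof.

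Now let $\dim X=n$. John's bound $\Delta(X)\le\sqrt n$ [17] handles all $n$ below any threshold depending on $D$. We may thus assume that $r=\lfloor n^{1/(2D)}\rfloor$ is admissible and that $r^{6D}\ge n^2$.

Both $\mathsf T$ and $\mathsf C$ are nondecreasing and submultiplicative. For the latter, split a sum into blocks, multiply each block by a fresh sign, and apply the inequality first to the blocks and then inside them. It follows that $\mathsf T(n^2)$ and $\mathsf C(n^2)$ are at most $(CK^C)^{6D}$.

Finally, $n^2$ vectors suffice for the Gaussian inequalities, by an argument from [8]. The pair $\sum_i(z_i\otimes z_i,\|z_i\|^2)$ lies in a space of dimension $n(n+1)/2+1\le n^2$. By Carathéodory's theorem for cones, at most $n^2$ scalar multiples of the $z_i$ give the same pair. They have the same sum of squared norms, and their Gaussian sum has the same law. Kwapień's theorem applies again. $\square$

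**Theorem 1.** *For every even $D\ge4$ there is $c=c(D)>0$ such that, for $3\le k\le D$ and every nonzero real Banach space $X$,*
$$c\,\Delta(X)^c\le K_{k,D}(X)\le k\,\Delta(X)^k.$$

*Proof.* The upper bound is in Proposition 1. The lower bound for $k=3$ is Proposition 2. Let $k>3$. We may assume that $K_{k,D}(X)<\infty$ and that $\dim X\ge2$.

Choose $\phi\in X^*$ of norm one, and $x_0$ with $\phi(x_0)=1$ and $\|x_0\|\le2$. The projection $\pi x=x-\phi(x)x_0$ onto $Y=\ker\phi$ has norm at most $3$. Given a cubic form $f$ on $Y$ with $\|f\|\le1$, put
$$\tilde f(x)=\phi(x)^{k-3}f(\pi x).$$
This form has degree $k$ and norm at most $27$, and $\tilde f(x_0+y)=f(y)$ for $y\in Y$. If $P\ge0$ has degree at most $D$ and controls $\tilde f$, then $y\mapsto P(x_0+y)$ controls $f$. By (2), this control has norm $\lesssim\|P\|$. Thus $K_{3,D}(Y)\lesssim K_{k,D}(X)$.

An inner-product norm $|\cdot|$ on $Y$ gives the inner-product norm $(|\pi x|^2+\phi(x)^2)^{1/2}$ on $X$, which shows that $\Delta(X)\lesssim\Delta(Y)$. Proposition 2, applied to $Y$, now gives $\Delta(X)\le CK_{k,D}(X)^C$. $\square$

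### 2.5 Extensions

**Non-homogeneous energies.** Controls can be added, and (2) bounds the homogeneous parts of a polynomial. So for $3\le d\le D$, the supremum of $\kappa_D(f)$ over all polynomials with $\deg f\le d$ and $\|f\|\le1$ lies between $c\Delta(X)^c$ and $C\Delta(X)^d$. A family of normed spaces therefore has uniformly bounded decompositions exactly when it is uniformly isomorphic to Hilbert spaces.

**Parts of unrestricted degree.** In infinite dimension the question becomes one of existence. Allowing the degree of the parts to depend on $f$ does not help.

**Theorem 2.** *For a nonzero real Banach space $X$, the following are equivalent.*

1. *$X$ is isomorphic to a Hilbert space.*
2. *For every even $d$, each polynomial of degree at most $d$ on $X$ is a difference of two convex polynomials of degree at most $d$.*
3. *For some $k\ge3$, each form of degree $k$ on $X$ is a difference of two convex polynomials of arbitrary degrees.*

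*Proof.* Statement 1 implies statement 2 by (3), and statement 2 implies statement 3.

Assume statement 3. For even $D\ge k$ and integers $M\ge1$, let $A_{D,M}$ be the set of forms of degree $k$ that are controlled by $MP$ for some $P\in\mathcal C_D$. These countably many sets are symmetric and convex, and they cover the Banach space of forms of degree $k$.

They are also closed. Suppose that $f_i\to f$ and that $MP^{(i)}$ controls $f_i$, with $P^{(i)}\in\mathcal C_D$. By (2), the multilinear forms of the $P^{(i)}$ are uniformly bounded. Their pointwise limits along a free ultrafilter define a polynomial $P\in\mathcal C_D$. The functions $MP\pm f$ are pointwise limits of convex functions, so they are convex.

By Baire's theorem, some $A_{D,M}$ has an interior point. Being symmetric and convex, it contains a ball about $0$. Hence $K_{k,D}(X)<\infty$, and Theorem 1 gives $\Delta(X)<\infty$. $\square$

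**Degree two.** Both theorems fail for $k=2$. Every quadratic form on $L_4[0,1]$ is a difference of nonnegative quadratic forms [10, Theorem 1.6], and the Baire argument above then gives $K_{2,D}(L_4)<\infty$ for every even $D\geq 2$.

## 3 Worked Examples

We illustrate the results on three families. The even degree $D\ge4$ is fixed, $|\cdot|_p$ is the $\ell_p$ norm, and $e_t$ denotes a standard basis vector.

### 3.1 Boxes and $\ell_p$ Balls

It is classical that $\Delta(\ell_p^n)=n^{|1/2-1/p|}$ [17]. By Theorem 1, for every fixed $p\ne2$ the worst-case cost of a cubic form grows at least as a positive power of $n$. This includes the box $[-1,1]^n$. By Theorem 2, every infinite-dimensional $L_p$ with $p\ne2$ carries a cubic form that has no decomposition into convex and concave polynomials.

### 3.2 A Pairwise Energy

The obstruction already appears for a Markov random field whose graph is a matching. Give $\mathbb R^n\times\mathbb R^n$ the norm $\max(|u|_2,|y|_4)$, and let
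$$f(u,y)=\sum_{t=1}^nu_ty_t^2,\qquad\|f\|=1.$$

**Proposition 3.** *We have $n^{1/4}\lesssim\kappa_D(f)\le24n^{1/4}$. In contrast, $f=g-h$ for nonnegative convex functions $g,h$ with $g+h\le3$ on the unit ball.*

*Proof.* Let $\lambda P$ control $f$, with $P\in\mathcal C_D$. Apply (5) with $x=(e_t,0)$ and $z=(0,e_t)$. This gives $1\lesssim\lambda^2P_2(0,e_t)$. Summing over $t$, we obtain
$$n\lesssim\lambda^2\,\mathbb EP_2\Big(0,\sum_t\varepsilon_te_t\Big)\lesssim\lambda^2n^{1/2},$$
which is the lower bound.

For the upper bound put $\rho_t=u_t^2+y_t^2$. By (3), after dropping a constant, $6\rho_t+3\rho_t^2$ controls $u_ty_t^2$. Rescaling the variables shows that $6\alpha\rho_t+3\rho_t^2/\alpha$ does too, for every $\alpha>0$. On the unit ball, $\sum_t\rho_t\le2\sqrt n$ and $\sum_t\rho_t^2\le4$. Sum these controls with $\alpha=n^{-1/4}$.

For the last assertion, write $u_t^\pm=\max(\pm u_t,0)$ and take
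$$g=\tfrac12\sum_t\big[(u_t^++y_t^2)^2+(u_t^-)^2\big],\qquad h=\tfrac12\sum_t\big[(u_t^-+y_t^2)^2+(u_t^+)^2\big].$$
Both are sums of squares of nonnegative convex functions. Their difference is $f$, and their sum is $\sum_t(u_t^2+|u_t|y_t^2+y_t^4)$, which is at most $3$ on the unit ball. $\square$

### 3.3 The Upper Exponent

Let $3\le k\le D$. Let $X=\mathbb R^{\{\pm1\}^n}\times\mathbb R^n$ have the norm $\max(|u|_2,|y|_1)$, so that $\sqrt n\le\Delta(X)\le\sqrt{2n}$. The form
$$f(u,y)=\sum_{s\in\{\pm1\}^n}u_s^2\langle s,y\rangle^{k-2}$$
has norm one. If $\lambda P$ controls it with $P\in\mathcal C_D$, then (1) and convexity give, for every $s$,
$$n^{(k-2)/2}=f(e_s,s/\sqrt n)\le\tfrac\lambda2\big(P(2e_s,0)+P(0,2s/\sqrt n)\big).$$
By (2), $P(2e_s,0)\lesssim1$. The mean of $P(0,2s/\sqrt n)$ over $s$ is also $\lesssim1$. Indeed, in the multilinear expansion of $P_j$, only $\lesssim n^{j/2}$ terms survive the averaging, and each has size $\lesssim n^{-j/2}$.

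Hence $K_{k,D}(X)\gtrsim\Delta(X)^{k-2}$. The exponent $k$ in Theorem 1 cannot be replaced by any number below $k-2$, even at the price of a constant depending on $D$.

## 4 Conclusions

From degree three on, the cost of splitting polynomials into convex and concave polynomials is polynomially equivalent to the distance of the underlying norm from a Euclidean one. The decomposition theorem of [18] therefore extends to the Banach spaces isomorphic to Hilbert spaces, and to no others. We have not determined the optimal exponents. The best upper exponent lies between $k-2$ and $k$, and the lower exponent produced by the iteration in Lemma 6 is very small. For CCCP, Proposition 3 shows that piecewise polynomial parts can give a much more accurate surrogate than polynomial parts of any fixed degree.
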